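# A Sharp Degree Law for Random Fourier Features in Empirical Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical value learning (EVL) fits each value iterate with $J$ random Fourier features, whose frequencies have a fixed Gaussian distribution and whose weights are bounded by $C/J$. We determine what this random class can represent on a $d$-dimensional cube, for all large $J$ and $C$. Up to a factor $1+o(1)$ in the degree and a super-exponentially small error, it is the class of polynomials of total degree
$$\min\left\{(d!\,J)^{1/d},\ \frac{\log C}{\log\log C-\frac12\log\log\min(J,C)}\right\}.$$
Thus, when the weights may be large, untuned features attain the optimal approximation rate on all Hölder classes at once. The main step is a lower bound on the least singular value of a random multivariate Vandermonde matrix. For Lipschitz Markov decision processes, we deduce that EVL reaches accuracy $\varepsilon$ with $O(\varepsilon^{-d})$ features and $\tilde O(\varepsilon^{-d-2})$ simulator calls. Its earlier guarantee requires a number of features exponential in $1/\varepsilon$. With a minimax fitting step, the same rates hold in the supremum norm without any concentrability assumption.

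## I. Introduction

Fitted value iteration [2] solves a continuous state Markov decision process (MDP) by alternating a simulated Bellman update with a regression. Its accuracy is limited by the regression basis, and a good basis is seldom known in advance. Haskell, Jain, Sharma and Yu [1] proposed drawing the basis at random. In each iteration, their EVL algorithm samples $J$ features from a fixed distribution and fits weights confined to a box of half-width $C/J$. The features in their experiments are cosines with Gaussian frequencies.

In this paper, we ask: *which functions can this random class represent, for given $J$ and $C$?* The guarantee in [1] requires $J\ge(5C/\varepsilon)^2$ and treats $C$ as a constant. However, the class becomes dense only as $C\to\infty$. We will see that Lipschitz MDPs need $C$ exponential in $1/\varepsilon$, so that guarantee calls for exponentially many features. Our answer shows that the large box is necessary, but that polynomially many features suffice.

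Several lines of work bear on the question. The bound used in [1] is the Monte Carlo estimate of Rahimi and Recht [3]. Faster rates are known for targets in the associated reproducing kernel Hilbert space [4], [5]. For the Gaussian kernel those targets are analytic, whereas a Bellman update usually has kinks, and balls of that space approximate nonsmooth functions very slowly [6]. Spans of exponentials tend to polynomial spaces when the frequencies are scaled to zero [7], and Mhaskar [8] obtained optimal rates from suitably clustered deterministic parameters. In one variable, Müntz–Jackson theory treats prescribed exponents [9].

The closest work is that of Ming and Yu [10], who prove spectral rates for random Fourier features in several variables, using frequency distributions adapted to the regularity class and leverage-score sampling. Here the distribution is fixed once and for all. Our estimate is two-sided for each individual target, has the exact leading constant in the degree, and covers every large box.

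Our proof borrows four ideas. We match Taylor coefficients, as in [7], [8]. We count vertices of a polytope, as in sample compression [11]. We multiply a linear relation by polynomials of low degree, as in Castelnuovo's argument for points in uniform position [12, Ch. III]. Finally, we sort the coefficients of a relation by size, as is common in random matrix theory [13].

The main contribution is the degree law, Theorem 1. The second is a pair of polynomial sample complexity bounds for EVL. One is for the algorithm exactly as stated in [1]. The other changes the fitting loss and gives an $\mathcal L_\infty$ guarantee, which [1] left open for random features.

Section II fixes the model and notation. Section III states the algorithm and the results, and Section IV gives the analysis. Supplementary proofs are in the appendix.

## II. Preliminaries

Let $(\mathbb S,\mathbb A,Q,c,\gamma)$ be an MDP with $\mathbb S=[-1,1]^d$, finite $\mathbb A$, $|c|\le c_{\max}$ and $\gamma\in(0,1)$. Its Bellman operator is
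$$[Tv](s)=\min_{a\in\mathbb A}\Big\{c(s,a)+\gamma\int v\,dQ(\cdot|s,a)\Big\}.$$
The fixed point $v^*$ satisfies $\|v^*\|_\infty\le v_{\max}:=c_{\max}/(1-\gamma)$.

States are sampled from the product arcsine distribution $\mu$, the law of $(\cos U_1,\dots,\cos U_d)$ with $U$ uniform on $[0,\pi]^d$. For functions, $\|\cdot\|_2$ is the $\mathcal L_2(\mu)$ norm. An unmarked $\|\cdot\|$ stands for either $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and "dist" is the corresponding distance. The empirical version $\|\cdot\|_{\hat\mu}$ is, respectively, the root mean square or the maximum modulus over the sampled states.

The following two conditions also appear in [1], [2].

**Assumption 1.** For all $s,s',a$, both $|c(s,a)-c(s',a)|$ and $\int|Q(dy|s,a)-Q(dy|s',a)|$ are at most $L|s-s'|$.

**Assumption 2.** $Q(\cdot|s,a)\le C_\mu\,\mu$ for all $s,a$.

Assumption 2 holds whenever $Q$ has a bounded Lebesgue density.

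Fix any $\sigma>0$. Let $\nu$ be the law of $\theta=(\omega,b)$, where $\omega\sim\mathrm{Normal}(0,\sigma^2I)$ and $b\sim\mathrm{Uniform}[-\pi,\pi]$ are independent. Put $\phi(s;\theta)=\cos(\langle\omega,s\rangle+b)$. For i.i.d. $\theta_1,\dots,\theta_J\sim\nu$, the two classes of [1] are
$$\widehat{\mathcal F}=\Big\{\sum_{j=1}^J\alpha_j\phi(\cdot;\theta_j):\|\alpha\|_\infty\le \frac CJ\Big\},\qquad \mathcal F(\Theta)=\Big\{\int\alpha(\theta)\phi(\cdot;\theta)\,\nu(d\theta):|\alpha|\le C\Big\}.$$
We take $J\ge3$ and $C\ge e^8$, and we allow $C=\infty$ in $\widehat{\mathcal F}$.

The letter $\kappa$ denotes constants that may change from line to line. They depend only on $d$, $\sigma$ and the tolerance $\eta$ below. In statements about MDPs they may also depend on $\gamma,L,c_{\max},|\mathbb A|$ and, under Assumption 2, on $C_\mu$.

Let $\mathcal P_r$ be the space of real polynomials of total degree at most $r$. For integer $r$, its dimension is $D_r=\binom{r+d}{d}$. Let $\|P\|_*$ be the sum of the absolute values of the coefficients of $P$. We use four standard facts (see Appendix A), for $r\ge1$ and $P\in\mathcal P_r$.

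- **(F1)** $\|P\|_*\le\kappa^r\|P\|_2$ and $\|P\|_\infty\le\kappa r^{d/2}\|P\|_2$.
- **(F2)** *Jackson's inequality* [14]: $\operatorname{dist}_\infty(f,\mathcal P_r)\le\kappa\sup_{|s-s'|\le1/r}|f(s)-f(s')|$ for continuous $f$.
- **(F3)** *Remez inequality* [15]: if $V\subset\mathbb R^d$ is a convex body and $E\subset V$ has positive volume, then $\sup_V|P|\le(4d\operatorname{vol}V/\operatorname{vol}E)^r\sup_E|P|$.
- **(F4)** If $r\ge2$ and $N\ge\kappa r^d\log r$ states are drawn from $\mu$, then with probability at least $1-1/r$, we have $\|P\|\le2\|P\|_{\hat\mu}$ for all $P\in\mathcal P_r$, in both norms.

## III. The Algorithm and Main Results

### A. The Degree of the Random Function Class

Denote
$$\Lambda=\log C,\qquad \Omega=\sqrt{\log\min(J,C)},$$
$$n_J=(d!\,J)^{1/d},\qquad n_C=\frac{\Lambda}{\log(\Lambda/\Omega)},\qquad n=\min(n_J,n_C),$$
with $n_C=\infty$ when $C=\infty$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is an $n_0=n_0(d,\sigma,\eta)$ with the following property. Let $J,C$ be such that $n\ge n_0$, and put $\tau=n^{-\eta n/5}$. Then, with probability at least $1-1/n$:*

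*(a) every $P\in\mathcal P_{(1-\eta)n}$ with $\|P\|_\infty\le e^n$ satisfies $\operatorname{dist}_\infty(P,\widehat{\mathcal F})\le\tau$;*

*(b) every $g\in\widehat{\mathcal F}$ satisfies $\operatorname{dist}_\infty(g,\mathcal P_{(1+\eta)n})\le\tau(1+\|g\|_2)$.*

**Corollary 2.** *On the same event, every continuous $f$ with $\|f\|_\infty\le1$ satisfies, in both norms,*
$$\operatorname{dist}(f,\mathcal P_{(1+\eta)n})-3\tau\ \le\ \operatorname{dist}(f,\widehat{\mathcal F})\ \le\ \operatorname{dist}(f,\mathcal P_{(1-\eta)n})+\tau .$$

*Remarks.* 1. Suppose that $n=n_J$. The Jackson theorems [14] then give error $O(J^{-\beta/d})$ on the Hölder ball of any order $\beta$. This is the order of the Kolmogorov width [9], so no $J$-dimensional space has a better rate.

2. Exact constants transfer too. For $d=1$ and $C=\infty$, the quantity $J\operatorname{dist}_\infty(|s|,\widehat{\mathcal F})$ converges in probability to Bernstein's constant $0.2801\ldots$ [17], for every $\sigma$.

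3. If $J$ is polynomial in $\log C$, then $n_C\sim\log C/\log\log C$. Raising $J$ all the way to $C$ only doubles this degree, and raising it further does not change $n_C$.

The error bound of [1, Theorem 1] contains the inherent Bellman error of $\mathcal F(\Theta)$, which the remark following it takes to be zero. For finite $C$, the worst case of this term is positive and decays very slowly.

**Corollary 3.** *For every large finite $C$, some MDP satisfying Assumptions 1 and 2 with $L=c_{\max}=C_\mu=1$ has*
$$\sup_{v\in\mathcal F(\Theta)}\operatorname{dist}_2(Tv,\mathcal F(\Theta))\ge\frac{\log\log C}{\kappa\log C}.$$

Hence that theorem can certify accuracy $\varepsilon$ on all such MDPs only with $J\ge C^2\ge\exp(\kappa^{-1}\varepsilon^{-1}\log(1/\varepsilon))$.

### B. Empirical Value Learning

With fit (i), the following is Algorithm 1 of [1]. Fit (ii) is a linear program. The iterates are not truncated in either case.

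> **Algorithm 1: EVL with random Fourier features**
>
> Input: $J,C,N,M,K$. Set $v_0=0$. For $k=0,\dots,K-1$:
>
> 1. Draw $s_1,\dots,s_N\sim\mu$ and $\theta_1,\dots,\theta_J\sim\nu$ afresh, and form $\widehat{\mathcal F}$.
> 2. With independent $X_l^{i,a}\sim Q(\cdot|s_i,a)$, compute
> $$\tilde v_k(s_i)=\min_{a}\Big\{c(s_i,a)+\frac\gamma M\sum_{l=1}^Mv_k(X_l^{i,a})\Big\}.$$
> 3. Let $v_{k+1}$ minimize, over $g\in\widehat{\mathcal F}$, either (i) $\sum_i(g(s_i)-\tilde v_k(s_i))^2$ or (ii) $\max_i|g(s_i)-\tilde v_k(s_i)|$.

For a sufficiently large constant $\kappa_*$, denote
$$J=\lceil\kappa_*\varepsilon^{-d}\rceil,\qquad N=\lceil\kappa_*n_J^d\log n_J\rceil,\qquad K=\Big\lceil\frac{\log(2v_{\max}/\varepsilon)}{\log(1/\gamma)}\Big\rceil,$$
and choose any $C\in[n_J^{2n_J},\infty]$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and use fit (i) with $M=\lceil n_J^2\rceil$. Given $\delta\in(0,1)$, for all sufficiently small $\varepsilon$,*
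$$\|v_K-v^*\|_2\le\varepsilon\quad\text{and}\quad\|Tv_K-v^*\|_\infty\le\varepsilon$$
*with probability at least $1-\delta$.*

**Theorem 5.** *Suppose only Assumption 1 holds, and use fit (ii) with $M=\lceil\kappa_*n_J^2\log n_J\rceil$. Given $\delta\in(0,1)$, for all sufficiently small $\varepsilon$,*
$$\|v_K-v^*\|_\infty\le\varepsilon$$
*with probability at least $1-\delta$.*

*Remarks.* 1. The threshold for $\varepsilon$ depends only on $\delta$ and the parameters allowed in $\kappa$.

2. Both versions make $KNM|\mathbb A|=\tilde O(\varepsilon^{-d-2})$ simulator calls. This is the exponent of Lipschitz regression [18], and of the lower bound for Lipschitz MDPs with sampled costs in [19].

## IV. Analysis through Random Vandermonde Matrices

For $\theta=(\omega,b)$ and a real polynomial $p$, define
$$\lambda_\theta(p)=\operatorname{Re}\big[e^{\mathrm ib}p(\mathrm i\omega)\big],$$
and write $\lambda_j=\lambda_{\theta_j}$. For $g=\sum_j\alpha_j\phi(\cdot;\theta_j)$ and a multi-index $\beta$,
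$$\partial^\beta g(0)=\sum_j\alpha_j\lambda_j(x^\beta).\tag{1}$$
So the weights determine the Taylor coefficients through a Vandermonde matrix with random phases. If $g_r$ is the Taylor polynomial of degree $r$ at the origin, then
$$\|g-g_r\|_\infty\le\sum_j|\alpha_j|\frac{\|\omega_j\|_1^{r+1}}{(r+1)!}.\tag{2}$$

The factorial in (2) gains $n^{-\Theta(n)}$ when the degree rises by a fixed fraction of $n$. We can therefore afford any loss of order $n^{o(n)}$ in inverting (1). We need such an inverse slightly below degree $n_J$ for part (a), and slightly above it for part (b).

Call $q$ *even* if $q(-x)=q(x)$. Then $q(\mathrm i\omega)$ is real, so
$$\lambda_\theta(pq)=q(\mathrm i\omega)\lambda_\theta(p),\qquad|\lambda_\theta(q)|\le|q(\mathrm i\omega)|.\tag{3}$$
Also, by the Gaussian tail bound, with probability at least $1-J^{-2}$,
$$W:=\max\{1,\max_j\|\omega_j\|_\infty\}\le\kappa\sqrt{\log J}.\tag{4}$$

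### A. Inverting the Vandermonde matrix

In the next two lemmas, $\omega$ may be either $\mathrm{Normal}(0,\sigma^2I)$ or uniform on $[-1,1]^d$. The phase is independent and uniform, $r\ge1$ is an integer, and $t\in(0,1)$.

**Lemma 6.** *There is a constant $\kappa_1\ge1$ such that every nonzero $p\in\mathcal P_r$ satisfies*
$$\Pr\{|\lambda_\theta(p)|\le t^{2r}\|p\|_*\}\le\kappa_1t .$$

The proof is in Appendix B.

**Definition 1.** A finite family of parameters $\theta_j$ is *$(r,t)$-norming* if $\max_j|\lambda_j(p)|\ge t^{2r}\|p\|_*$ for all $p\in\mathcal P_r$.

**Lemma 7.** *A family of $u>D_r$ i.i.d. parameters fails to be $(r,t)$-norming with probability at most $3^u(\kappa_1t)^{u-D_r}$.*

*Proof.* By Lemma 6, a fixed nonzero $p$ is almost surely not annihilated by $\lambda_\theta$. Hence the $u$ functionals almost surely span the dual of $\mathcal P_r$, and $\{p:\max_j|\lambda_j(p)|\le1\}$ is a bounded polytope. If the family is not norming, this polytope contains a point with $\|p\|_*>t^{-2r}$. By convexity it has a vertex with that property.

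A vertex is determined by $D_r$ linearly independent equations $\lambda_j(p)=\pm1$. There are at most $\binom u{D_r}2^{D_r}\le3^u$ choices of indices and signs. Fix one choice and condition on its parameters, which fixes $p$. If $\|p\|_*>t^{-2r}$, the remaining $u-D_r$ constraints hold independently, each with probability at most $\kappa_1t$. ∎

The opposite direction is harder. Bounding the distance of each $\lambda_j$ from the span of the others by Lemma 6 and a union bound would require $t<1/J$. The loss would be $n^{\Theta(n)}$, which is too large. Instead, we apply Lemma 7 to all subfamilies at once.

**Theorem 8.** *Fix $\eta\in(0,1)$ and put $m=\lfloor(1+\eta)n_J\rfloor$. For large $J$, with probability at least $1-1/(2J)$, every $g=\sum_j\alpha_j\phi(\cdot;\theta_j)$ with $\alpha\in\mathbb R^J$ satisfies*
$$\|\alpha\|_\infty\le(\log J)^{\kappa n_J}\max_{|\beta|\le m}|\partial^\beta g(0)|.$$

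*Proof. Step 1: the good event.* Fix $\zeta\in(0,1/20]$ with $(7\zeta)^{1/d}\le\eta$. For an integer $u\le J$, let $r$ be the largest integer with $D_r\le(1-\zeta)u$. Let $h$ be the smallest even integer with $D_h\ge6\zeta u$, and put $u'=\lceil8\zeta u\rceil$. Since $D_{r+1}/D_r\to1$, there is a constant $u_0$ such that, for $u\ge u_0$,
$$r,h\ge1,\qquad D_r\ge(1-2\zeta)u,\qquad D_h\le7\zeta u,\qquad u'\le u/2.$$
The inequality $D_r\ge r^d/d!$ gives
$$r+h\le(1+\eta)(d!\,u)^{1/d},\quad\text{and hence}\quad r+h\le m.\tag{5}$$

Define $t_u$ by $\kappa_1t_u=(u/(3eJ))^{3/\zeta}$. For each $u\in[u_0,J]$, we require that every subfamily of size $u$ be $(r,t_u)$-norming, and that every subfamily of size $u'$ be $(h,t_u)$-norming. In each case there are at most $(eJ/u)^u$ subfamilies, and the size exceeds the dimension by at least $\zeta u$. By Lemma 7, the total failure probability is at most
$$\sum_{u\le J}2\Big(\frac{3eJ}u\Big)^u(\kappa_1t_u)^{\zeta u}=\sum_{u\le J}2\Big(\frac u{3eJ}\Big)^{2u}\le\frac{2J}{(3eJ)^2}.$$

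We also require (4), that $|\cos b_j|\ge J^{-3}$ for all $j$, and that the first coordinates of the frequencies satisfy $|\omega_{i,1}\pm\omega_{j,1}|\ge J^{-4}$ for $i\ne j$. These fail with probability $O(J^{-2})$. The resulting event is invariant under relabeling.

*Step 2: from small weights to larger ones.* Given $\alpha$, relabel so that $|\alpha_1|\ge\dots\ge|\alpha_J|$, and put $\alpha_{J+1}=0$. Let
$$G=\max_{|\beta|\le m}|\partial^\beta g(0)|,\qquad A_u=G+|\alpha_{u+1}|.$$
Use (1) for the full sum and bound the terms with $j>u$ separately. For every polynomial $R$ of degree $m'\le m$, this gives
$$\Big|\sum_{j\le u}\alpha_j\lambda_j(R)\Big|\le JW^{m'}\|R\|_*A_u.\tag{6}$$

Fix $u\in[u_0,J]$. The space $\{(\lambda_j(p))_{j\le u}:p\in\mathcal P_r\}$ has dimension $D_r$, so its codimension in $\mathbb R^u$ is at most $2\zeta u$. Since $h$ is even, the even polynomials in $\mathcal P_h$ have dimension at least $D_h/2\ge3\zeta u$. Consequently there are an even $q\in\mathcal P_h$ with $\|q\|_*=1$ and a $p\in\mathcal P_r$ such that
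$$z_j:=\alpha_jq(\mathrm i\omega_j)=\lambda_j(p)\qquad(j\le u).$$

The norming properties of the first $u$ and the first $u'$ parameters, together with (3), give
$$\|p\|_*\le t_u^{-2r}\|z\|_\infty,\qquad\|z\|_\infty\ge t_u^{2h}|\alpha_{u'}|.$$
On the other hand, by (3), (6) and $\|pq\|_*\le\|p\|_*$,
$$\|z\|_\infty^2\le\sum_{j\le u}z_j^2=\sum_{j\le u}\alpha_j\lambda_j(pq)\le JW^{r+h}\|p\|_*A_u.$$
Combining these bounds yields $|\alpha_{u'}|\le J(W/t_u^2)^{r+h}A_u$. Therefore
$$A_{u'}\le2J(W/t_u^2)^{r+h}A_u.\tag{7}$$

*Step 3: iteration.* Start from $A_J=G$, and apply (7) repeatedly until the index falls below $u_0$. The index is at least halved each time. By (5), the logarithm of the accumulated factor is at most
$$\sum_u\Big[\log(2J)+\kappa u^{1/d}\Big(\log W+\log\frac{3eJ}u\Big)\Big]\le\kappa\log^2J+\kappa J^{1/d}\log(eW),$$
where the sum runs over the indices visited. Here we used $u^{1/d}\log(3eJ/u)\le\kappa(Ju)^{1/(2d)}$ and summed geometric series. Since $A_u$ is nonincreasing in $u$, we obtain $A_{u_0}\le(\log J)^{\kappa n_J}G$.

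Finally, let $R(x)=\prod_{j=2}^{u_0}(x_1^2+\omega_{j,1}^2)$. Then $\lambda_j(R)=0$ for $2\le j\le u_0$, whereas $|\lambda_1(R)|\ge J^{-3-8u_0}$. Inequality (6) gives $|\alpha_1|\le J^\kappa A_{u_0}$, which completes the proof. ∎

### B. Proofs of Theorem 1 and its corollaries

Below, $n$ is large, and $o(\cdot)$ refers to $n\to\infty$ uniformly in $J$ and $C$. In particular $J\ge n$. For finite $C$ we have $1\le\Omega\le\sqrt\Lambda$, so
$$n\le\Lambda,\qquad n\log(\Lambda/\Omega)\le\Lambda,\qquad n\log n\le2\Lambda.\tag{8}$$

*Proof of Theorem 1(a).* Put $r=\lfloor(1-\eta)n\rfloor$ and $m=\lfloor(1-\eta/2)n\rfloor$, and fix a small constant $t$. We first find a scale $w$ with
$$1\le w\le\sqrt n,\qquad\Omega\le w\log^2n,$$
and at least $\max(1,Je^{-2n})$ disjoint *good groups* of indices. A group is good if its frequencies satisfy $\|\omega_j\|_\infty\le w\log^2n$ and the rescaled family $(\omega_j/w,b_j)$ is $(m,t)$-norming.

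If $\log J\le\log^3n$, take $w=1$ and the single group of all indices. We have $D_m\le(m+d)^d/d!\le(1-\eta/3)J$. By Lemma 7 and (4), this group is good except with probability $e^{-J}+J^{-2}$.

If $\log J>\log^3n$, then $n=n_C\ge\Lambda/\log\Lambda$, so $\Lambda\le2n\log n$. Take $w^2=\min(\log J,n)/\log n$, which satisfies the requirements on $w$. The Gaussian law is a mixture in which the uniform law on $[-w,w]^d$ has weight
$$\rho=(2w)^d(2\pi\sigma^2)^{-d/2}e^{-dw^2/(2\sigma^2)}\ge\max(J^{-1/2},e^{-n}).$$
Generate the frequencies from this mixture. Except with probability $e^{-\sqrt J/8}$, at least $\rho J/2$ of them come from the uniform component. From these, form $\lfloor\rho J/(4D_m)\rfloor$ groups of size $2D_m$. By Lemma 7, each fails to be good with probability at most $e^{-D_m}$. By Markov's inequality, at least half are good except with probability $2e^{-D_m}$. This supplies enough groups.

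Now let $P\in\mathcal P_r$ satisfy $\|P\|_\infty\le e^n$. Define a linear functional $y$ on $\mathcal P_m$ by $y(x^\beta)=w^{-|\beta|}\partial^\beta P(0)$. By (F1),
$$|y(p)|\le e^{\kappa n}(n/w)^r\|p\|_* .$$
For any good group, the norming property and the Hahn–Banach theorem give weights on that group with
$$y=\sum_j\alpha_j\lambda_{(\omega_j/w,\,b_j)},\qquad\|\alpha\|_1\le e^{\kappa n}(n/w)^r.$$
By (1), the function $g=\sum_j\alpha_j\phi(\cdot;\theta_j)$ has $g_m=P$. Hence (2) gives
$$\|g-P\|_\infty\le n^{o(n)}(w/n)^{m+1-r}\le n^{-\eta n/4+o(n)}\le\tau.$$

Average these functions over the good groups. The error is still at most $\tau$. By (8), the averaged weights $\bar\alpha$ satisfy, for finite $C$,
$$\log(J\|\bar\alpha\|_\infty)\le r\log(n/\Omega)+o(n\log n)\le(1-\eta+o(1))\Lambda\le\Lambda.$$
So the average belongs to $\widehat{\mathcal F}$. ∎

*Proof of Theorem 1(b).* Put $r=\lfloor(1+\eta)n\rfloor$ and let $g\in\widehat{\mathcal F}$.

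Suppose first that $n=n_J$. Apply Theorem 8 with $\eta/2$, so that $m=\lfloor(1+\eta/2)n\rfloor$. By (F1), $|\partial^\beta g(0)|\le m!\,\kappa^r\|g_r\|_2$ for $|\beta|\le m$. Then (2) and (4) give
$$\|g-g_r\|_\infty\le n^{o(n)}\frac{m!}{(r+1)!}\|g_r\|_2\le n^{-\eta n/2+o(n)}\|g_r\|_2.$$
It follows that $\|g_r\|_2\le2\|g\|_2$, and hence that $\|g-g_r\|_\infty\le\tau\|g\|_2$.

Suppose next that $n=n_C$. We claim that
$$\frac1J\sum_j\|\omega_j\|_1^{r+1}\le(\kappa\Omega)^{r+1}.$$
If $J\le C$, this follows from (4). If $J>C$, then $\Omega^2=\Lambda\ge n$. The moment bound $\mathbb E\|\omega\|_1^{r+1}\le(\kappa\sqrt r)^{r+1}$ and Markov's inequality then prove the claim, except with probability $e^{-n}$.

Since $\log(n/\Omega)=(1-o(1))\log(\Lambda/\Omega)$, inequality (2) and the box constraint now give
$$\|g-g_r\|_\infty\le C\Big(\frac{\kappa\Omega}{r+1}\Big)^{r+1}\le e^{-(\eta-o(1))\Lambda}\le\tau,\tag{9}$$
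where the last step uses (8). The failure probabilities in the two parts sum to at most $1/(2J)+o(1/n)\le1/n$. ∎

*Proof of Corollary 2.* Both classes contain zero, so a best approximant to $f$ from either has $\mathcal L_2$ norm at most $2$. Apply (b) to the best approximant from $\widehat{\mathcal F}$. Apply (a) to the best polynomial, whose supremum norm is below $e^n$ by (F1). ∎

*Proof of Corollary 3.* Take $n=2\Lambda/\log\Lambda$, $\Omega=\sqrt\Lambda$ and $\eta=1/2$. The calculation (9), with an expectation in place of the sample mean, puts all of $\mathcal F(\Theta)$ within $\tau$ of $\mathcal P_r$, where $r=\lfloor3n/2\rfloor$.

Let $\chi_j$ be the Chebyshev polynomial of degree $j$. Take $Q(\cdot|s,a)=\mu$, and let the cost be the following function of the first coordinate of the state:
$$\psi=\frac12\Big(\frac{\chi_{r+3}}{r+3}-\frac{\chi_{r+1}}{r+1}\Big).$$
Since $\psi'=\chi_{r+2}$, this cost is $1$-Lipschitz. It is orthogonal to $\mathcal P_r$, and $\|\psi\|_2\ge1/(\kappa r)$. As $0\in\mathcal F(\Theta)$ and $T0=\psi$, the result follows. ∎

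### C. Proofs of Theorems 4 and 5

The choice $C\ge n_J^{2n_J}$ ensures $n_C\ge n_J$, so $n=n_J$. Call an iteration *regular* if the conclusions of Theorem 1 hold with $\eta=1/2$, and that of (F4) holds with $r=2n$. Given the past, this has probability at least $1-2/n$.

Write $\varepsilon_k=v_{k+1}-Tv_k$ and $\xi_i=\tilde v_k(s_i)-[Tv_k](s_i)$. The following one-step bound is proved in Appendix C.

**Lemma 9.** *If iteration $k$ is regular, $n$ is large and $\|Tv_k\|_\infty\le e^n/2$, then, in the norm corresponding to the fit,*
$$\|\varepsilon_k\|\le7\operatorname{dist}_\infty(Tv_k,\mathcal P_{n/2})+6\|\xi\|_{\hat\mu}+16\tau.$$

Put $B=2v_{\max}+1$. We begin with the supremum norm.

*Proof of Theorem 5.* Suppose that $\|v_k-v^*\|_\infty\le v_{\max}+1$, as holds for $k=0$. Then $\|v_k\|_\infty\le B$, and $Tv_k$ is $L(1+B)$-Lipschitz. By Hoeffding's inequality,
$$\Pr\{\max_i|\xi_i|>1/n\}\le2N|\mathbb A|e^{-M/(2B^2n^2)}\le1/n.$$
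Lemma 9 and (F2) show that, with conditional probability at least $1-3/n$,
$$\|v_{k+1}-v^*\|_\infty\le\gamma\|v_k-v^*\|_\infty+\kappa/n.$$
For large $n$ this preserves the supposition. Thus, with probability at least $1-3K/n$, we have $\|v_K-v^*\|_\infty\le\gamma^Kv_{\max}+\kappa/n$. This is at most $\varepsilon$ when $\kappa_*$ is large, and $K/n\to0$ as $\varepsilon\to0$. ∎

For least squares we have no constant bound on $\|v_k\|_\infty$. We therefore split each iterate into a bounded part and a small residual.

*Proof of Theorem 4.* Put $f_k=Tv_k$ and $f_{-1}=\varepsilon_{-1}=0$, so that $v_k=f_{k-1}+\varepsilon_{k-1}$. Assume inductively that all earlier iterations were regular and that
$$\|f_{k-1}-v^*\|_\infty\le v_{\max}+1,\qquad\|\varepsilon_{k-1}\|_2\le n^{-1/2}.\tag{10}$$
Assumption 2 and the Cauchy–Schwarz inequality give
$$\|f_k-v^*\|_\infty\le\gamma\|f_{k-1}-v^*\|_\infty+\sqrt{C_\mu}\,\|\varepsilon_{k-1}\|_2.\tag{11}$$
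For large $n$, this preserves the first half of (10).

For a fixed action, the $\mu$-densities of the transitions from $s$ and $s'$ differ by at most $C_\mu$ pointwise and by at most $L|s-s'|$ in $\mathcal L_1(\mu)$. Their $\mathcal L_2$ distance is therefore at most $(C_\mu L|s-s'|)^{1/2}$. Consequently,
$$|f_k(s)-f_k(s')|\le L(1+B)|s-s'|+(C_\mu L|s-s'|)^{1/2}n^{-1/2}.$$
By (F2), $\operatorname{dist}_\infty(f_k,\mathcal P_{n/2})\le\kappa/n$.

It remains to bound the simulation noise. We have $\|v_k\|_2\le B+1$, so Theorem 1(b) and (F1) give $\|v_k\|_\infty\le\kappa n^{d/2}$. Given the past, the $\xi_i$ are i.i.d. Given also $s_i$, the value $|\xi_i|$ is bounded by the largest modulus of $|\mathbb A|$ averages. Each averages $M$ independent centered variables of variance at most $C_\mu(B+1)^2$ and modulus at most $\kappa n^{d/2}$. Hence
$$\mathbb E\xi_i^2\le\kappa/M,\qquad\mathbb E\xi_i^4\le\kappa(M^{-2}+n^dM^{-3}).$$
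By Chebyshev's inequality, $\|\xi\|_{\hat\mu}^2\le(\kappa+1)/M$ except with probability $\kappa(1/N+n^d/(NM))\le1/n$.

Lemma 9 now gives $\|\varepsilon_k\|_2\le\kappa/n\le n^{-1/2}$ with conditional probability at least $1-3/n$. This closes the induction. Inserting the stronger bound $\kappa/n$ into (11), we find that, with probability at least $1-3K/n$, both $\|v_K-v^*\|_2$ and $\|f_K-v^*\|_\infty$ are at most $\gamma^Kv_{\max}+\kappa/n\le\varepsilon$. ∎

## V. Conclusion

We have shown that a box of random Fourier features with fixed bandwidth behaves as a polynomial space, and we have found its degree to leading order. The number of features and the size of the box impose separate limits on that degree. It follows that EVL attains the usual nonparametric rate on Lipschitz MDPs with no tuning of the frequency distribution.

The price is weights of size $n^{\Theta(n)}$, and Theorem 1 shows that this price cannot be avoided. Our results are asymptotic in fixed dimension and assume exact arithmetic. For the least-squares fit, the uniform error bound applies to $Tv_K$. Whether $v_K$ itself converges uniformly in every dimension remains open.

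## Appendix

### A. Supplement for Section II

It suffices to treat integer $r$. The normalized products of Chebyshev polynomials of total degree at most $r$ form an orthonormal basis of $\mathcal P_r$ in $\mathcal L_2(\mu)$. Each has supremum norm at most $2^{d/2}$. By the recurrence $\chi_{j+1}=2x\chi_j-\chi_{j-1}$, each has coefficient norm at most $2^{d/2}3^r$. Expanding $P$ in this basis and applying Cauchy–Schwarz proves (F1).

By [16, Theorem 1], the empirical Gram matrix of this basis is within $1/2$ of the identity in operator norm, except with probability $2D_r\exp(-N/(\kappa D_r))$. This proves (F4) in $\mathcal L_2$.

For the supremum norm, Bernstein's inequality bounds each partial derivative of $P(\cos U_1,\dots,\cos U_d)$ by $r\|P\|_\infty$. Divide $[0,\pi]^d$ into at most $\kappa r^d$ equal cubes of side at most $1/(2rd)$. Every cube contains a sample, except with probability $\kappa r^d\exp(-N/(\kappa r^d))$. On that event, $\|P\|_\infty\le\|P\|_{\hat\mu}+\|P\|_\infty/2$.

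### B. Supplement for Section IV

*Proof of Lemma 6.* The real and imaginary parts of $p(\mathrm i\omega)$ are real polynomials in $\omega$ that share out the coefficients of $p$, up to sign. So one of them, $p_0$, has $\|p_0\|_*\ge\|p\|_*/2$. By (F1), $\|p_0\|_\infty\ge\kappa^{-r}\|p\|_*$. For $R\ge1$, (F3) then gives
$$\operatorname{vol}\{\omega\in[-R,R]^d:|p_0(\omega)|\le t^r\|p\|_*\}\le\kappa R^dt.$$
Multiply by the supremum of the density on the shell $R-1\le\|\omega\|_\infty\le R$, and sum over positive integers $R$. This yields
$$\Pr\{|p(\mathrm i\omega)|\le t^r\|p\|_*\}\le\kappa t.$$
Given $\omega$, the variable $\lambda_\theta(p)$ is $|p(\mathrm i\omega)|$ times the cosine of a uniform angle. That cosine has modulus at most $t^r$ with probability at most $t^r\le t$. Adding the two probabilities proves the lemma. ∎

### C. Bellman error

*Proof of Lemma 9.* Put $\Delta=\operatorname{dist}_\infty(Tv_k,\mathcal P_{n/2})+\tau$. A best polynomial approximant has norm at most $e^n$. So Theorem 1(a) gives a $g\in\widehat{\mathcal F}$ with $\|g-Tv_k\|_\infty\le\Delta$. Let $f=v_{k+1}-g$. Since $v_{k+1}$ is a best empirical fit,
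$$\|f\|_{\hat\mu}\le2\|g-\tilde v_k\|_{\hat\mu}\le2\Delta+2\|\xi\|_{\hat\mu}.$$

We have $f/2\in\widehat{\mathcal F}$, so by Theorem 1(b), $f$ is uniformly within $\tau(2+\|f\|)$ of a polynomial in $\mathcal P_{2n}$. Applying (F4) to that polynomial gives
$$\|f\|\le2\|f\|_{\hat\mu}+3\tau(2+\|f\|).$$
For $\tau\le1/9$, this implies $\|f\|\le3\|f\|_{\hat\mu}+9\tau$. Therefore
$$\|\varepsilon_k\|\le\|f\|+\Delta\le7\Delta+6\|\xi\|_{\hat\mu}+9\tau,$$
which is the stated bound. ∎
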